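# A nonlinear Glover–Doyle theorem for discrete-time, partially observed risk-sensitive control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discrete-time nonlinear plants with noisy output, subject to global Lipschitz-type bounds and to nonlinear forms of the usual stabilizability and detectability conditions. We show that the optimal long-run risk-sensitive cost, under Gaussian noise of small variance $\varepsilon$, changes order exactly at the optimal output-feedback $\ell_2$ gain. It is $O(\varepsilon)$ above this level and stays away from zero below it. Above this level, if the plant is differentiable at its equilibrium, the cost divided by $\varepsilon$ converges to the minimum entropy of the linearization. The proof shows that, for these plants, every gain above the optimal one is achieved by a finite-dimensional, possibly discontinuous, globally exponentially stabilizing controller.

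## 1 Introduction

For linear systems, the relation between risk-sensitive and robust control is exact. Whittle [19] solved the partially observed linear-exponential-quadratic-Gaussian (LEQG) problem, and Glover and Doyle [9] connected its stationary version with $H_\infty$ control. The long-run cost breaks down at the optimal $H_\infty$ level. Above that level it equals a minimum entropy, and one finite-dimensional controller is both risk-sensitive optimal and robust.

For nonlinear systems the connection is made through a small noise limit. Under partial observation, on a finite horizon, this limit was established by James, Baras and Elliott [14], and for much more general models by Albertini and Dai Pra [1]. Recent work treats path-dependent systems under complete observation [5]. On an infinite horizon, convergence to the value of a game was proved in [8] under complete observation and in [2] under partial observation. Fleming and James [7] obtained first-order expansions of the risk-sensitive index of a given nonlinear system.

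Convergence of values does not give the counterpart of [9]. When the $H_\infty$ problem is solvable, the average value of the game is zero, and the optimal cost lies in the next order. To find that order, one needs a controller that is optimal for small signals and keeps the prescribed gain for all signals.

The deterministic theory has not provided such a controller. The general solution of the output-feedback $H_\infty$ problem uses an infinite-dimensional information state [10, 13]. Finite-dimensional controllers are known locally [12], for special structures [6], and for noiseless sensors with finite preimages [15]. Local and global output feedbacks can be united so as to preserve stability [17], but here the gain must be preserved as well.

In this paper we consider plants in Euclidean spaces of the form
$$x_{n+1}=f(x_n,u_n,w_n),\qquad y_n=h(x_n)+v_n,\qquad z_n=(g(x_n),u_n), \tag{1.1}$$
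where a controller $K$ chooses $u_n$ as a function of $y_0,\dots,y_n$. Write $d_n=(w_n,v_n)$. When $x_0=0$ and the $d_n$ are independent $N(0,\varepsilon I)$ vectors, set
$$J^\varepsilon_\gamma(K)=\limsup_{T\to\infty}\frac{\varepsilon}{T}\log E\exp\Big[\frac1{2\gamma^2\varepsilon}\sum_{n<T}|z_n|^2\Big],\qquad \lambda^\varepsilon(\gamma)=\inf_KJ^\varepsilon_\gamma(K). \tag{1.2}$$
Let $\gamma_*$ be the infimum of the $\ell_2$ gains from $d$ to $z$ over all causal controllers. Our hypotheses (Assumption A) are global Lipschitz-type bounds, detectability from $z$, and a form of stabilizability through $w$. Under them we prove the following.

- If $\gamma<\gamma_*$, then $\liminf_{\varepsilon\to0}\lambda^\varepsilon(\gamma)>0$. If $\gamma>\gamma_*$, then $\lambda^\varepsilon(\gamma)=O(\varepsilon)$ (Theorem 3).
- If $\gamma>\gamma_*$ and the plant is differentiable at the origin, then $\lambda^\varepsilon(\gamma)/\varepsilon$ converges to the minimum entropy of the linearized plant. One finite-dimensional controller, independent of $\varepsilon$ and of gain less than $\gamma$, attains this limit (Theorems 2 and 3).
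- Every gain $\gamma>\gamma_*$ is achieved by a time-invariant, globally exponentially stabilizing controller that stores only the last $O((\gamma^2-\gamma_*^2)^{-6})$ measurements and controls (Theorem 1).

We assume no compactness, mixing or certainty equivalence. The controllers are obtained by an existence argument and may be discontinuous. Nothing is claimed at $\gamma=\gamma_*$.

Some ingredients have antecedents elsewhere. Replacing a system by its input-output words of a fixed length is familiar from finite abstractions [16, 18], and local versions of long-run objectives appear in [4]. We also use Willems' available storage [21], and the affine structure behind the Youla parametrization.

Section 2 introduces the assumptions and a dissipation inequality. Section 3 carries this inequality through three operations on controllers. The small noise limit is treated in Section 4, and homogeneous plants in Section 5. Two technical proofs are in the Appendix.

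## 2 Preliminary notions

**Definition 2.1** A *controller* is a sequence of maps $u_n=K_n(y_0,\dots,y_n)$. It has *gain at most* $\gamma$ if, for $x_0=0$, all $d$ and all $T$,
$$\sum_{n<T}|z_n|^2\le\gamma^2\sum_{n<T}|d_n|^2 .$$
The infimum of such $\gamma$ over all controllers is $\gamma_*\in[0,\infty]$.

No regularity or stability is required in this definition. In (1.2) controllers are taken to be Borel. The following is assumed throughout.

**ASSUMPTION A** There is a constant $C_0\ge1$ with these properties.

1. The maps $f,g,h$ vanish at the origin, $g$ and $h$ are $C_0$-Lipschitz, and
$$|f(x,u,w)-f(x',u',w')|\le C_0\big[(1+|u|+|w|)|x-x'|+|u-u'|+|w-w'|\big].$$
2. Every solution of (1.1) satisfies, for all $T$,
$$\sum_{n\le T}|x_n|^2\le C_0\Big[|x_0|^2+\sum_{n<T}(|z_n|^2+|w_n|^2)\Big].$$
3. Let $T$ and the sequences $x,u,w$ be arbitrary, with $x_0=0$, and put $e_n=x_{n+1}-f(x_n,u_n,w_n)$. Then there are $x',w'$ with $x'_0=0$, $x'_{n+1}=f(x'_n,u_n,w'_n)$ and
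$$\sum_{n<T}\big(|x_{n+1}-x'_{n+1}|^2+|w_n-w'_n|^2\big)\le C_0\sum_{n<T}|e_n|^2 .$$

**Example 2.2**

1. For $f=Ax+Bu+Gw$ and $g=Fx$, conditions 2 and 3 say that $(F,A)$ is detectable and $(A,G)$ is stabilizable. These are the standard hypotheses of linear $H_\infty$ theory.
2. The bound on $f$ holds for $f=f_0(x)+f_1(x)u+f_2(x)w$ with $f_0$ Lipschitz and $f_1,f_2$ bounded and Lipschitz. Condition 2 then holds if $|g(x)|\ge c|x|$. Condition 3 holds, with $x'=x$, if $f_2(x)$ has a uniformly bounded right inverse.
3. The noise may be degenerate. Condition 3 holds if there are a norm and constants $\rho<1$ and $C$ such that, for all $x,x',u,w$, some $w'$ satisfies $|w'-w|\le C|x'-x|$ and $\|f(x',u,w')-f(x,u,w)\|\le\rho\|x'-x\|$.

It is convenient to separate what the controller sees from what it does not.

**Definition 2.3** Write $a_n=(y_n,u_n)$. A *record* of $K$ is a sequence $(a_n)$ with $y$ arbitrary and $u=K(y)$. A *path* is an arbitrary pair of sequences $(x_n),(w_n)$, which need not solve (1.1). A record and a path determine the vectors $s_n=(x_n,w_n,x_{n+1},y_n,u_n)$. For $s=(x,w,x^+,y,u)$ and $0<\eta\le1$, put
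$$r_\eta(s)=|g(x)|^2+|u|^2-\gamma^2\big(|w|^2+|y-h(x)|^2\big)+\eta|s|^2-\eta^{-1}|x^+-f(x,u,w)|^2 .$$

Note that $r_\eta$ increases with $\eta$. Until the end of the proof of Theorem 1, the positive constants $c,C$ depend only on $C_0$ and on an upper bound for $\gamma$.

**Lemma 2.4** *If $s,s'$ differ only in their components $a=(y,u)$ and $a'=(y',u')$, then*
$$r_{\eta/4}(s)\le r_\eta(s')-\tfrac\eta4|s|^2+C\eta^{-1}|a-a'|^2. \tag{2.1}$$

*Proof.* Write $r_\eta(s)=Q(s)-\eta^{-1}|e(s)|^2$, with $e(s)=x^+-f(x,u,w)$. Then
$$Q(s)-Q(s')\le C|s||a-a'|+C|a-a'|^2\le\tfrac\eta2|s|^2+C\eta^{-1}|a-a'|^2,$$
and $|e(s')|^2\le2|e(s)|^2+2C_0^2|a-a'|^2$. Insert these bounds in $r_{\eta/4}(s)=Q(s)-\frac{3\eta}4|s|^2-4\eta^{-1}|e(s)|^2$. ∎

**Lemma 2.5** *Let $K$ have gain at most $\gamma_0<\gamma$. Then, with $\eta=c(\gamma^2-\gamma_0^2)$, every record of $K$ and every path satisfy*
$$\sum_{n=p}^{q-1}r_\eta(s_n)\le C\eta^{-1}\Big(|x_p|^2+\sum_{j<p}|a_j|^2\Big),\qquad 1\le p\le q. \tag{2.2}$$

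*Proof.* Put $\delta=\gamma^2-\gamma_0^2$, and let $\|\cdot\|$ be the $\ell_2$ norm on $[0,q)$. First take a path with $x_0=0$. Let $x',w',e$ be as in A3, and set $v'=y-h(x')$. Then $x'$ is the closed-loop trajectory produced by $d'=(w',v')$, and it has the given record. By A2 and the gain bound, $\|s'\|\le C\|d'\|$. Hence
$$\|z'\|^2-\gamma^2\|d'\|^2\le-\delta\|d'\|^2\le-c\delta\|s'\|^2 .$$
Let $z=(g(x),u)$ and $d=(w,y-h(x))$. Since $\|s-s'\|\le C\|e\|$,
$$\|z\|^2-\gamma^2\|d\|^2\le-c\delta\|s'\|^2+C\|s'\|\|e\|+C\|e\|^2\le-c\delta\|s\|^2+C\delta^{-1}\|e\|^2 .$$
Thus $\sum_{n<q}r_\eta(s_n)\le0$ for $\eta=c\delta$ with $c$ small.

For a general path, replace $x_n,w_n$ by zero for $n<p$. For these $n$ we have $r_\eta(s_n)\ge-C\eta^{-1}(|a_n|^2+|x_{n+1}|^2)$, and (2.2) follows. ∎

## 3 Propagation of dissipation inequalities

The right side of (2.2) involves the whole past of the record. We first remove this dependence by restarting the controller. We then truncate its memory, and finally interpolate it with a linear controller.

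**Proposition 3.1** (Restarting) *In the setting of Lemma 2.5 there are an integer $L\le C\eta^{-2}$ and a controller $K'$ with the following property. For every record of $K'$, extended by zero to negative times, every path, and all integers $p\le q$,*
$$\sum_{n=p}^{q-1}r_{\eta/4}(s_n)\le C\eta^{-3}\big(|x_p|^2+E_p\big),\qquad E_p:=\sum_{j=p-L}^{p-1}|a_j|^2. \tag{3.1}$$

*Proof.* The gain bound with $d=0$ shows that $K$ answers zero measurements with zero controls.

The controller $K'$ works in epochs $[\tau_i,\tau_{i+1})$, with $\tau_0=0$. In each epoch it runs a new copy of $K$ that has first been fed $L+1$ zeros. The time $\tau_{i+1}\le\infty$ is the first $n\ge\tau_i+L$ such that
$$E_n\le\frac1L\sum_{j=\tau_i}^{n-1}|a_j|^2. \tag{3.2}$$
Let $b^i$ equal $a$ on epoch $i$ and zero on $[\tau_i-L-1,\tau_i)$. Up to a time shift, $b^i$ is an initial segment of a record of $K$. Note also that
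$$\sum_{j=\tau_i}^{p-1}|a_j|^2\le LE_p\qquad\text{for }\tau_i\le p<\tau_{i+1}. \tag{3.3}$$

Let $0\le p<q$, with $p$ in epoch $i$, and put $S=\sum_{n=p}^{q-1}|s_n|^2$. Let $\tau_{i+1},\dots,\tau_l$ be the restarts in $(p,q)$, with $l=i$ if there are none. The intervals $W_k=[\tau_k-L,\tau_k)$, $i<k\le l$, are disjoint.

We cut the path inside each $W_k$. If $W_k\subset[p,q)$, let $\sigma_k$ minimize $|x_n|$ over $W_k$. Otherwise $k=i+1$ and $p\in W_k$, and we let $\sigma_k=p$. By this choice, (3.2) and (3.3),
$$\sum_{i<k\le l}|x_{\sigma_k}|^2\le|x_p|^2+\frac SL,\qquad\sum_{i<k\le l}E_{\tau_k}\le E_p+\frac SL .$$

Put $\sigma_i=p$ and $\sigma_{l+1}=q$. On each interval $[\sigma_k,\sigma_{k+1})$ apply (2.2) to $b^k$, and use (2.1) to return from $b^k$ to $a$. For $k=i$ the two sequences agree, and the past of $b^i$ is bounded by (3.3). For $k>i$ they differ only within $W_k$, and $b^k$ vanishes before $\sigma_k$. Summing,
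$$\sum_{n=p}^{q-1}r_{\eta/4}(s_n)\le-\frac\eta4S+C\eta^{-1}\Big[2|x_p|^2+(L+1)E_p+\frac{2S}L\Big].$$
The choice $L=\lceil8C\eta^{-2}\rceil$ gives (3.1) for $p\ge0$. A record of $K'$ preceded by $L$ zeros is again a record of $K'$, which covers $p<0$. ∎

Given $N$, let $\xi_n=(a_{n-1},\dots,a_{n-N})$. We consider controllers $u_n=\kappa(\xi_n,y_n)$, and allow errors $e_n=(e^0_n,\dots,e^3_n)$ throughout the loop:
$$x_{n+1}=f(x_n,u_n,w_n)+e^0_n,\quad y_n=h(x_n)+v_n,\quad u_n=\kappa(\xi_n+e^1_n,\,y_n+e^2_n)+e^3_n. \tag{3.4}$$

**Theorem 1** (Finite memory) *Let Assumption A hold and $\gamma>\gamma_*$. There are $N\le C(\gamma^2-\gamma_*^2)^{-6}$, constants $\eta_1,M>0$ and $\rho_0<1$, and a Borel map $\kappa$ with $|\kappa(\xi,y)|\le M(|\xi|+|y|)$, such that the following holds. Every solution of (3.4), from any initial value of $X_n=(x_n,\xi_n)$, satisfies for all $T$*
$$\sum_{n<T}\big(|z_n|^2+\eta_1|s_n|^2\big)\le\gamma^2\sum_{n<T}|d_n|^2+M\Big(|X_0|^2+\sum_{n<T}|e_n|^2\Big), \tag{3.5}$$
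$$|X_T|\le M\Big(\rho_0^T|X_0|+\sum_{n<T}\rho_0^{T-1-n}|(d_n,e_n)|\Big). \tag{3.6}$$

*Proof.* Apply Proposition 3.1 with $\gamma_0^2=(\gamma^2+\gamma_*^2)/2$. Let $N=N_0+L$, with $N_0$ to be chosen.

*Construction.* Let $\mathcal W$ be the closure of the set of all words $(a_{q-1},\dots,a_{q-N})$, $q\ge0$, that occur in records of $K'$. It contains $0$. Let $\Sigma(\xi,a)$ be the word obtained by putting $a$ in front of $\xi$ and dropping the last letter. The set $\mathcal W$ has two properties.

- (W1) Each of its words, placed on $[q-N,q)$, satisfies (3.1) for every path and every $p\in[q-N_0,q]$.
- (W2) For each $\xi\in\mathcal W$ and each $y$, there is $u$ with $\Sigma(\xi,(y,u))\in\mathcal W$ and $|u|^2\le\gamma^2|y|^2+C\eta^{-3}|\xi|^2$.

The first follows by continuity. For the second, if $\xi$ occurs in a record, continue that record with $y$. The bound on $u$ is (3.1) for a single step with $x=w=0$ and $x^+=f(0,u,0)$. This bound allows passage to the closure.

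Put $\theta=1-1/(2N)$ and $\|(b_1,\dots,b_N)\|^2=\sum_j\theta^{2(j-1)}|b_j|^2$. Then $|\xi|/2\le\|\xi\|\le|\xi|$, and
$$\|\Sigma(\xi,a)-\Sigma(\xi',a')\|\le\theta\|\xi-\xi'\|+|a-a'| .$$
Let $\pi(\xi)$ be a nearest point of $\mathcal W$ in this norm. Let $\kappa(\xi,y)$ be a control given by (W2) for $(\pi(\xi),y)$. Both choices are made from nonempty compact sets with closed graph, so they can be made Borel. Since $0\in\mathcal W$, the map $\kappa$ has linear growth.

*Proof of (3.5).* Let $D_n=\|\xi_n-\pi(\xi_n)\|$. The word $\pi(\xi_n+e^1_n)$ is within $D_n+2|e^1_n|$ of $\xi_n$, and its extension by $(y_n+e^2_n,\,u_n-e^3_n)$ belongs to $\mathcal W$. Therefore $D_{n+1}\le\theta D_n+4|e_n|$, and
$$\sum_{n\le T}D_n^2\le CN^2\Big(|\xi_0|^2+\sum_{n<T}|e_n|^2\Big). \tag{3.7}$$

Let $0\le p<q\le p+N_0$. Applying (W1) to $\pi(\xi_q)$ and then using (2.1), we get
$$\sum_{n=p}^{q-1}r_{\eta/16}(s_n)\le-\frac\eta{16}\sum_{n=p}^{q-1}|s_n|^2+C\eta^{-3}\big(|x_p|^2+E_p+D_q^2\big). \tag{3.8}$$
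Moreover,
$$\sum_{0<p<T}(|x_p|^2+E_p)\le(L+1)\Big(|\xi_0|^2+\sum_{n<T}|s_n|^2\Big).$$
Some residue class modulo $N_0$ carries at most a fraction $1/N_0$ of the sum on the left. Cut $[0,T)$ at the times in that class, and add the inequalities (3.8). If $N_0=\lceil16C\eta^{-4}(L+1)\rceil$, with $C$ as in (3.8), the resulting coefficient of $\sum|s_n|^2$ on the right is nonpositive. By (3.7),
$$\sum_{n<T}r_{\eta/16}(s_n)\le C\eta^{-3}N^2\Big(|X_0|^2+\sum_{n<T}|e_n|^2\Big).$$
This gives (3.5), with $\eta_1=\eta/16$ and $N\le C\eta^{-6}$.

*Proof of (3.6).* By (3.5), there is $M'>1$ such that
$$V(X_0):=\sup_{T,d,e}\Big[\sum_{n\le T}|X_n|^2-M'\sum_{n<T}|(d_n,e_n)|^2\Big]$$
lies between $|X_0|^2$ and $M'|X_0|^2$. By time invariance,
$$V(X_{n+1})\le V(X_n)-|X_n|^2+M'|(d_n,e_n)|^2\le(1-1/M')V(X_n)+M'|(d_n,e_n)|^2 .$$
Take square roots, iterate, and enlarge $M$. ∎

**Remark 3.2** A discontinuous controller could hide an infinite past in the digits of one real number. Estimate (3.5) shows that $\kappa$ does not rely on this. Rounding errors with $|e_n|^2\le\delta^2(|\xi_n|^2+|a_n|^2)$ leave the gain at most $\gamma$ as soon as $M(N+1)\delta^2\le\eta_1$.

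Suppose now that $f,g,h$ are differentiable at the origin. The *linearized plant* is (1.1) with $Ax+Bu+Gw$, $Fx$, $Hx$ in their place. Let
$$K^\circ:\qquad\zeta_{n+1}=A_c\zeta_n+B_cy_n,\qquad u_n=C_c\zeta_n+D_cy_n \tag{3.9}$$
stabilize it internally, with closed-loop transfer function $\mathcal T$ from $d$ to $z$.

**Theorem 2** (Interpolation) *Let Assumption A hold, let $f,g,h$ be differentiable at the origin, and let $\gamma>\max(\gamma_*,\|\mathcal T\|_\infty)$. There are a finite-dimensional, time-invariant Borel controller, started at zero, and constants $\rho<1$ and $c,C,\bar\mu>0$, with the following properties. Along any closed-loop trajectory of (1.1), put $\mu_{-1}=|x_0|$ and $\mu_n=\max(\rho\mu_{n-1},|s_n|)$. Then:*

*(a) for all $0\le p<q$,*
$$\sum_{n=p}^{q-1}\big(|z_n|^2+c\mu_n^2\big)\le\gamma^2\sum_{n=p}^{q-1}|d_n|^2+C\mu_{p-1}^2; \tag{3.10}$$

*(b) the controller state at time $n$ is bounded by $C\mu_{n-1}$, and it has a component $\zeta_n$ such that (3.9) holds whenever $\mu_n\le\bar\mu$.*

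In particular, the gain is at most $\gamma$. When $d=0$, (3.10) gives $c\sum_{n\ge p}\mu_n^2\le C\mu_{p-1}^2$ for every $p$, so the closed loop converges exponentially from every $x_0$.

*Proof.* Take $\kappa$ from Theorem 1. Let $r^\circ_\eta$ be the function $r_\eta$ of the linearized plant. Fix $\eta$ small enough that, for every path and all $n\le k$,
$$\sum_{j=n}^{k-1}r^\circ_\eta(s_j)\le C(|x_n|^2+|\zeta_n|^2),\qquad\sum_{j=n}^{k-1}r_\eta(s_j)\le C(|x_n|^2+|\xi_n|^2), \tag{3.11}$$
when the controls are generated by $K^\circ$ and by $\kappa$, respectively. The second inequality is (3.5). The first follows by superposition from internal stability and $\|\mathcal T\|_\infty<\gamma$. The linear loop also satisfies an estimate of the form (3.6). Take $\rho_0$ valid for both loops, and fix $\rho$ with $\max(\rho_0,\frac12)<\rho<1$.

*Construction.* For small parameters $\beta,\bar m>0$, let $\chi(m)$ be the number $1+\beta\log(m/\bar m)$ truncated to $[0,1]$, with $\chi(0)=0$. Then $\chi(m)=1$ for $m\ge\bar m$, and
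$$|\chi(m')-\chi(m)|\,m\le2\beta m'\qquad\text{whenever }0\le m\le2m'. \tag{3.12}$$
Starting from $m_{-1}=0$, $u_{-1}=0$ and $\Delta_0=0$, the controller computes
$$m_n=\max(\rho m_{n-1},|u_{n-1}|,|y_n|),\qquad\chi_n=\chi(m_n),$$
$$\omega^1_n=-\chi_n\Delta_n,\qquad\omega^2_n=(1-\chi_n)\Delta_n,\qquad y^i_n=y_n+H\omega^i_n .$$
It feeds $y^1$ to $K^\circ$, which has state $\zeta_n$ and returns $u^1$. It feeds $y^2$ to $\kappa$, which keeps its own memory $\xi^2_n$ of $(y^2,u^2)$ and returns $u^2$. It then sets
$$u_n=(1-\chi_n)u^1_n+\chi_nu^2_n,\qquad\Delta_{n+1}=A\Delta_n+B(u^2_n-u^1_n).$$
These definitions give, for $i=1,2$,
$$\omega^i_{n+1}=A\omega^i_n+B(u^i_n-u_n)+t_n,\qquad t_n:=(\chi_n-\chi_{n+1})\Delta_{n+1}. \tag{3.13}$$
Below, constants do not depend on $\beta$ or $\bar m$.

*Step 1: the internal variables are $O(m_n)$.* Put $Y_n=(\omega^1_n,\zeta_n,\omega^2_n,\xi^2_n)$. We show by induction that $|Y_n|\le Rm_n$ for a suitable $R$, when $\beta$ and $\bar m$ are small. In this step $C$ does not depend on $R$.

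We have $Y_0=0$. Assume the bound for $j\le n$. Then $y^i_j$, $u^i_j$ and $\Delta_{j+1}$ are bounded by $C(R+1)m_j$. By (3.12), for $\beta$ small,
$$|t_j|\le C(R+1)\beta m_{j+1}\le m_{j+1}. \tag{3.14}$$
By (3.13), the pair $(\omega^1,\zeta)$ follows the linear closed loop with $w=0$, sensor noise $y_j$ and state error $t_j-Bu_j$. Both are bounded by $Cm_{j+1}$.

The pair $(\omega^2,\xi^2)$ follows (3.4) with $w=0$, $e^1=e^2=e^3=0$ and
$$v_j=y_j+[H\omega^2_j-h(\omega^2_j)],\qquad e^0_j=t_j-Bu_j+[A\omega^2_j+Bu^2_j-f(\omega^2_j,u^2_j,0)].$$
If $m_j\ge\bar m$, then $\omega^2_j=0$ and $u^2_j=u_j$, so the brackets are bounded by $Cm_{j+1}$. If $m_j<\bar m$, differentiability bounds them by $m_j$, provided $\bar m$ is small in terms of $R$. Hence (3.6) gives
$$|Y_{n+1}|\le C\sum_{j\le n}\rho_0^{n-j}m_{j+1}\le\frac C{1-\rho_0/\rho}\,m_{n+1}.$$
Taking the last constant as $R$ closes the induction.

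The controller state $(m_{n-1},u_{n-1},\Delta_n,\zeta_n,\xi^2_n)$ is therefore bounded by $Cm_{n-1}$. Also $m_n\le\mu_n/\rho$, by induction. This proves (b), with $\bar\mu=\frac12\bar me^{-1/\beta}$.

*Step 2: a convexity inequality.* Put
$$s^i_n=(x_n+\omega^i_n,\ w_n,\ x_{n+1}+\omega^i_{n+1},\ y^i_n,\ u^i_n),\qquad\psi_n=\chi(\mu_n),\qquad\nu_n=\mu_n+m_{n+1}.$$
We use the weight $\psi_n$ because the state can be large while the measurements are small. Let $o(1)$ denote quantities that tend to zero as $\beta,\bar m\to0$, uniformly in $n$ and in the trajectory.

By Step 1, $|s^i_n-s_n|\le Cm_n$. Directly from the definitions,
$$(1-\chi_n)s^1_n+\chi_ns^2_n=s_n+(0,0,t_n,0,0).$$
Since $|\psi_n-\chi_n|m_n\le2\beta\mu_n$ by (3.12), it follows from (3.14) that
$$|s_n-(1-\psi_n)s^1_n-\psi_ns^2_n|\le o(1)\nu_n. \tag{3.15}$$
We claim that
$$r_\eta(s_n)\le(1-\psi_n)r^\circ_\eta(s^1_n)+\psi_nr_\eta(s^2_n)+o(1)\nu_n^2. \tag{3.16}$$

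Suppose first that $\mu_n<\bar m$. By differentiability, $r_\eta$ may be replaced by $r^\circ_\eta$ at $s_n$ and $s^2_n$, with error $o(1)\mu_n^2$. The quantities $w$ and $y-Hx$ are the same at $s_n$, $s^1_n$ and $s^2_n$. By (3.13), the values of $x^+-Ax-Bu-Gw$ at $s^i_n$ and at $s_n$ differ by $t_n$. The remaining part of $r^\circ_\eta$ is the convex quadratic form $|Fx|^2+|u|^2+\eta|s|^2$. So (3.16) follows from (3.14) and (3.15).

Suppose next that $\mu_n\ge\bar m$. Then $\psi_n=1$ and $|s^2_n-s_n|\le o(1)\nu_n$. We always have $|\omega^2_n|\le R\bar m$, because $\omega^2_n=0$ when $m_n\ge\bar m$. The quantity $x^+-f(x,u,w)$ vanishes at $s_n$, and by A1 its value at $s^2_n$ is bounded by
$$C|s^2_n-s_n|+C\mu_n|\omega^2_n|\le o(1)\nu_n .$$
The other terms of $r_\eta$ change by $o(1)\nu_n^2$, and (3.16) follows again.

*Step 3: summation.* Inequality (3.10) does not involve $v_q$, so we may assume $y_q=0$. Then $m_q\le\mu_{q-1}$, and $\sum\nu_n^2\le C\sum\mu_n^2$, where sums run over $[p,q)$.

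Write $(r^1,\psi^1_n)=(r^\circ_\eta,1-\psi_n)$ and $(r^2,\psi^2_n)=(r_\eta,\psi_n)$. Define
$$S^i_n=\max_{n\le k\le q}\sum_{j=n}^{k-1}r^i(s^i_j).$$
Then $S^i_q=0$ and $r^i(s^i_n)\le S^i_n-S^i_{n+1}$. By (3.11) and (b), $0\le S^i_n\le C\mu_{n-1}^2$. Summation by parts and (3.12) give
$$\sum\psi^i_nr^i(s^i_n)\le S^i_p+\sum_{p<n<q}|\psi_n-\psi_{n-1}|S^i_n\le C\mu_{p-1}^2+C\beta\sum\mu_n^2 .$$
With (3.16), this yields
$$\sum\big(|z_n|^2-\gamma^2|d_n|^2+\eta|s_n|^2\big)\le C\mu_{p-1}^2+o(1)\sum\mu_n^2 .$$
Finally, $(1-\rho^2)\sum\mu_n^2\le\mu_{p-1}^2+\sum|s_n|^2$. Fixing $\beta$ and $\bar m$ small enough proves (a). ∎

## 4 The small noise limit of the long-run risk-sensitive problem

### 4.1 Dynamic programming

Let $\varphi_\varepsilon$ denote the $N(0,\varepsilon I)$ density. For an initial state $x$ and a word $a=(a_0,\dots,a_{n-1})$, define
$$Z_{n,n}(x,a)=\int\prod_{j<n}e^{|z_j|^2/(2\gamma^2\varepsilon)}\,\varphi_\varepsilon(w_j)\,\varphi_\varepsilon(y_j-h(x_j))\,dw\ \in(0,\infty],$$
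where $x_j,z_j$ are computed from (1.1) with $x_0=x$, and $Z_{0,0}=1$. This is the total mass of an unnormalized information measure of the kind used in [1, 14]. For $n<N$ put
$$Z_{n,N}(x,a)=\int\inf_uZ_{n+1,N}\big(x,(a,y,u)\big)\,dy. \tag{4.1}$$
We write $Z^{\varepsilon,\gamma}$ when the parameters matter. Observe that
$$Z_{n+1,n+1}\big(x,(a,y,u)\big)=e^{|u|^2/(2\gamma^2\varepsilon)}Z_{n+1,n+1}\big(x,(a,y,0)\big), \tag{4.2}$$
and that the integral in $y$ of the last factor is at least $Z_{n,n}(x,a)$. Hence $Z_{n,N}$ is nondecreasing in $N$, and $Z_{0,N}\ge1$. The next lemma is proved in the Appendix.

**Lemma 4.1** *For continuous $f,g,h$:*

*(i) $Z_{0,N}(x)$ is the minimum, over Borel controllers, of $E\exp[\sum_{n<N}|z_n|^2/(2\gamma^2\varepsilon)]$ with $x_0=x$;*

*(ii) for fixed $\varepsilon$, this quantity is jointly lower semicontinuous in $x$, $\gamma$ and $(f,g,h)$, where plants converge locally uniformly.*

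### 4.2 Two lower bounds

The first bound shows that failure of the $H_\infty$ problem is visible on a finite horizon, uniformly over controllers.

**Lemma 4.2** *If $0<\gamma<\gamma_*$, there are $N$ and $\delta>0$ such that $Z^{\varepsilon,\gamma}_{0,N}(x)\ge e^{\delta/\varepsilon}$ whenever $|x|\le\delta$ and $\varepsilon\le\delta$.*

*Proof.* Call a word $a$ of length $n$ *losing* if there are $N\ge n$ and $\delta>0$ such that $Z_{n,N}(x,a')\ge e^{\delta/\varepsilon}$ whenever $|x|$, $|a'-a|$ and $\varepsilon$ are at most $\delta$. We must show that the empty word is losing. We use two facts.

First, suppose that some trajectory from $x_0=0$ produces $a$ and has $\sum_{j<n}|z_j|^2>\gamma^2\sum_{j<n}|d_j|^2$. Then $a$ is losing, with $N=n$. Indeed, up to Gaussian normalization, the integrand of $Z_{n,n}$ is
$$\exp\Big[\frac1{2\varepsilon}\sum_{j<n}\big(\gamma^{-2}|z_j|^2-|d_j|^2\big)\Big],$$
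and the sum is continuous in $(x,a,w)$.

Second, suppose that for some $y$ the word $(a,y,u)$ is losing for every $u$. Then $a$ is losing. To see this, restrict the integral to $|w|\le1$ and use (4.2). For $(x,a',y')$ near $(0,a,y)$ and $\varepsilon\le1$, we get
$$Z_{n+1,n+1}\big(x,(a',y',u)\big)\ge\exp\Big[\frac1\varepsilon\Big(\frac{|u|^2}{2\gamma^2}-C\Big)\Big].$$
This exceeds $e^{1/\varepsilon}$ for $u$ outside a compact ball. Cover the ball by finitely many of the neighborhoods in the definition of a losing word. By monotonicity in $N$, there are $N$ and $\delta>0$ such that $\inf_uZ_{n+1,N}(x,(a',y',u))\ge e^{\delta/\varepsilon}$ for $(x,a',y')$ near $(0,a,y)$ and small $\varepsilon$. Now integrate in $y'$.

If the empty word were not losing, the second fact would give a controller that never produces a losing word. By the first fact its gain would be at most $\gamma$, a contradiction. ∎

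The second bound passes from a finite horizon to the long run.

**Lemma 4.3** *Let $0<\gamma<\gamma'$. There is $C$ such that, for all sufficiently small $\alpha>0$, all $N\ge1$ and all $\varepsilon>0$,*
$$\frac{\lambda^\varepsilon(\gamma)}\varepsilon\ge\frac1N\inf_x\Big[\frac{\alpha|x|^2}\varepsilon+\log Z^{\varepsilon,\gamma'}_{0,N}(x)\Big]-C\alpha. \tag{4.3}$$

*Proof.* Fix a Borel controller and $\theta\in(\gamma^2/\gamma'^2,1)$. Put
$$U=\frac1{2\gamma^2\varepsilon}\sum_{n<T}|z_n|^2,\qquad U'=\frac1\varepsilon\sum_{n<T}\Big(\frac{|z_n|^2}{2\gamma'^2}+\alpha|x_n|^2\Big).$$
For small $\alpha$, A2 gives $U'\le\theta U+\alpha C_0\varepsilon^{-1}\sum_{n<T}|w_n|^2$. By Hölder's inequality and $U\ge0$,
$$\log Ee^{U'}\le\log Ee^U+C\alpha T .$$

Let $I$ be the infimum in (4.3). Conditionally on $d_0,\dots,d_{p-1}$, the state $x_p$ and the earlier measurements are fixed. The controller then acts as a controller for the problem started at $x_p$. By Lemma 4.1(i), the exponential of the part of $U'$ belonging to $[p,p+N)$ has conditional expectation at least $e^I$. Iterating, $Ee^{U'}\ge e^{kI}$ for $T=kN$. Let $k\to\infty$. ∎

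### 4.3 The small noise limit

We use one classical result, the solution of the stationary LEQG problem and its identification with minimum entropy control. See [9, 19, 20], and [3, 11] for the discrete-time $H_\infty$ and entropy problems. Let $Z^\circ$ denote $Z$ for a linear plant with $\varepsilon=1$. Let $\mathcal T_N$ be the matrix of the closed-loop map from $d$ to $z$ on $[0,N)$, with zero initial state.

**Proposition 4.4** (The linear case) *Consider a linear plant (1.1) with $(A,G)$ stabilizable and $(F,A)$ detectable. Suppose that some causal controller has gain less than $\gamma$. Then there is an internally stabilizing controller (3.9), with $\|\mathcal T\|_\infty<\gamma$, such that*
$$\lim_{N\to\infty}\frac1N\log Z^\circ_{0,N}(0)=\lim_{N\to\infty}\frac{-1}{2N}\log\det\big(I-\gamma^{-2}\mathcal T_N^*\mathcal T_N\big)=\mathcal E(\gamma),$$
*where*
$$\mathcal E(\gamma)=-\frac1{4\pi}\int_{-\pi}^{\pi}\log\det\big(I-\gamma^{-2}\mathcal T(e^{i\vartheta})^*\mathcal T(e^{i\vartheta})\big)\,d\vartheta .$$

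The number $\mathcal E(\gamma)$ is the *minimum entropy*, and the controller is computed from two Riccati equations. The following lemma, proved in the Appendix, allows us to use this result.

**Lemma 4.5** *Let $f,g,h$ be differentiable at the origin. For every $\gamma>\gamma_*$, the linearized plant satisfies the hypotheses of Proposition 4.4, and $Z^\circ_{0,N}(x)\ge Z^\circ_{0,N}(0)$ for all $x$ and $N$.*

We can now prove the main result.

**Theorem 3** *Let Assumption A hold, and let $k$ be the dimension of $d_n$.*

*(i) If $0<\gamma<\gamma_*$, then $\liminf_{\varepsilon\to0}\lambda^\varepsilon(\gamma)>0$.*

*(ii) If $\gamma>\gamma_*$, then $0\le\lambda^\varepsilon(\gamma)\le-\frac{k\varepsilon}2\log(1-\gamma_*^2/\gamma^2)$ for every $\varepsilon>0$.*

*(iii) Suppose that $\gamma>\gamma_*$ and that $f,g,h$ are differentiable at the origin. Let $\mathcal E(\gamma)$ be the minimum entropy of the linearized plant. There is a finite-dimensional, time-invariant Borel controller $\hat K$, independent of $\varepsilon$, such that*
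$$\lim_{\varepsilon\to0}\frac{\lambda^\varepsilon(\gamma)}\varepsilon=\lim_{\varepsilon\to0}\frac{J^\varepsilon_\gamma(\hat K)}\varepsilon=\mathcal E(\gamma).$$
*It has gain less than $\gamma$, and for $d=0$ it drives every initial plant state to zero exponentially.*

*Proof.* (i) Choose $\gamma'\in(\gamma,\gamma_*)$, and take $N,\delta$ from Lemma 4.2 at level $\gamma'$. In (4.3), treat $|x|\le\delta$ and $|x|>\delta$ separately, using $Z_{0,N}\ge1$ in the second case. For $\varepsilon\le\delta$ this gives
$$\lambda^\varepsilon(\gamma)\ge N^{-1}\min(\delta,\alpha\delta^2)-C\alpha\varepsilon .$$

(ii) For $\gamma_1\in(\gamma_*,\gamma)$, Theorem 1 gives a Borel controller of gain at most $\gamma_1$. Under it, the expectation in (1.2) is at most $(1-\gamma_1^2/\gamma^2)^{-kT/2}$. Let $\gamma_1\downarrow\gamma_*$.

(iii) *Lower bound.* Fix $\gamma'>\gamma$. By Lemma 4.1(i), $Z^{\varepsilon,\gamma'}_{0,N}(\sqrt\varepsilon x)$ is the value at $x$, with unit noise, for the rescaled plant $\varepsilon^{-1/2}(f,g,h)(\sqrt\varepsilon\,\cdot)$. This plant converges locally uniformly to the linearized one. After rescaling, the penalty in (4.3) is $\alpha|x|^2$, so bounded values of the bracket can only occur at bounded $x$. Lemmas 4.1(ii) and 4.5 therefore give
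$$\liminf_{\varepsilon\to0}\frac{\lambda^\varepsilon(\gamma)}\varepsilon\ge\frac1N\log Z^{\circ,\gamma'}_{0,N}(0)-C\alpha .$$
Let $\alpha\to0$. Then let $\gamma'\downarrow\gamma$, using Lemma 4.1(ii) again. Finally let $N\to\infty$. The resulting lower bound is $\mathcal E(\gamma)$.

*Upper bound.* Let $K^\circ$ be the controller of Proposition 4.4. Choose $\gamma_1$ with $\max(\gamma_*,\|\mathcal T\|_\infty)<\gamma_1<\gamma$. Let $\hat K$ be given by Theorem 2 at level $\gamma_1$. It has the stated gain and stability properties.

Fix $\alpha>0$ with $4\alpha<\gamma^2-\gamma_1^2$. For an interval $I=[p,q)$, let $d_I,z_I$ be the restrictions of $d,z$ to $I$. For $b>0$ put
$$\Phi(d_I)=\begin{cases}|\mathcal T_{q-p}d_I|^2+\alpha|d_I|^2&\text{if }|d_I|\le b,\\ \gamma_1^2|d_I|^2&\text{if }|d_I|>b.\end{cases}$$
We claim that there are $b$ and $C_\alpha$, independent of $I$, such that
$$|z_I|^2\le\Phi(d_I)+C_\alpha\mu_{p-1}^2. \tag{4.4}$$

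If $|d_I|>b$, or if $|d_I|\le\mu_{p-1}$, this follows from (3.10). In the remaining case $\mu_{p-1}<|d_I|\le b$, and (3.10) gives $\sum_I\mu_n^2\le C|d_I|^2\le Cb^2$. For small $b$, Theorem 2(b) shows that $\hat K$ obeys (3.9) throughout $I$. So $(x,\zeta)$ follows the stable linear closed loop, from a state of size at most $C\mu_{p-1}$, perturbed by the Taylor remainders of $f,g,h$. The $\ell_2$ norm of these remainders is $o(1)|d_I|$ as $b\to0$. Thus
$$|z_I|\le|\mathcal T_{q-p}d_I|+o(1)|d_I|+C\mu_{p-1},$$
and squaring gives (4.4).

Since $x_0=0$, (3.10) gives $\sum_{p<T}\mu_{p-1}^2\le C\sum_{n<T}|d_n|^2$. Take any integer $\ell\ge CC_\alpha/\alpha$. For $0\le j<\ell$, let $\mathcal P_j$ be the partition of $[0,T)$ obtained by cutting at the times congruent to $j$ modulo $\ell$. For each realization of $d$, (4.4) shows that at least one $j$ satisfies
$$\sum_{n<T}|z_n|^2\le\sum_{I\in\mathcal P_j}\big(\Phi(d_I)+\alpha|d_I|^2\big).$$
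The blocks of a fixed partition are independent. Hence
$$E\exp\Big[\frac1{2\gamma^2\varepsilon}\sum_{n<T}|z_n|^2\Big]\le\sum_{j<\ell}\ \prod_{I\in\mathcal P_j}E\exp\frac{\Phi(d_I)+\alpha|d_I|^2}{2\gamma^2\varepsilon}.$$
Each factor is finite, because $\gamma_1^2+2\alpha<\gamma^2$. All but two blocks of each partition have length $\ell$. So, with $\mathsf n$ a standard Gaussian vector in $\mathbb R^{k\ell}$,
$$\frac{J^\varepsilon_\gamma(\hat K)}\varepsilon\le\frac1\ell\log E\exp\frac{\varepsilon^{-1}\Phi(\sqrt\varepsilon\,\mathsf n)+\alpha|\mathsf n|^2}{2\gamma^2}.$$
By dominated convergence, as $\varepsilon\to0$ the right side tends to
$$\frac{-1}{2\ell}\log\det\big(I-\gamma^{-2}(\mathcal T_\ell^*\mathcal T_\ell+2\alpha I)\big)\le\frac{-1}{2\ell}\log\det\big(I-\gamma^{-2}\mathcal T_\ell^*\mathcal T_\ell\big)+\frac{2k\alpha}{\gamma^2-\gamma_1^2}.$$
Let $\ell\to\infty$ and then $\alpha\to0$. By Proposition 4.4, $\limsup_{\varepsilon\to0}J^\varepsilon_\gamma(\hat K)/\varepsilon\le\mathcal E(\gamma)$. ∎

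**Remark 4.6** The threshold $\gamma_*$ depends on the whole plant, while the limit above it depends only on the linearization. The transition can therefore be a jump. Take the scalar plant $x_{n+1}=w_n$, $y_n=x_n+v_n$, with $g$ Lipschitz, $g'(0)=1$ and $\sup|g(x)|/|x|=2$. Then $\gamma_*=2$, while $\mathcal E(\gamma)=-\frac12\log(1-\gamma^{-2})$ is finite for all $\gamma>1$. The limit of $\lambda^\varepsilon(\gamma)/\varepsilon$ equals $\mathcal E(\gamma)$ for $\gamma>2$ and is infinite for $\gamma<2$.

## 5 The homogeneous case

If $f,g,h$ are positively homogeneous of degree one, rescaling gives $\lambda^\varepsilon=\varepsilon\lambda^1$. Parts (i) and (ii) of Theorem 3 then yield a statement with no limit in it.

**Corollary 5.1** *Let Assumption A hold, with $f,g,h$ positively homogeneous of degree one. For every $\varepsilon>0$, the optimal cost $\lambda^\varepsilon(\gamma)$ is finite if $\gamma>\gamma_*$ and infinite if $\gamma<\gamma_*$.*

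**Example 5.2** Consider $x_{n+1}=x_n+u_n+w_n$, with $y_n=|x_n|+v_n$ and $z_n=(x_n,u_n)$. This is the magnitude control problem of [15] with sensor noise added, a case excluded from the finite-dimensional reduction given there. Assumption A holds. The controller $u_n=(-1)^ny_n$, mentioned in [15], gives $|x_{n+2}|\le C(|d_n|+|d_{n+1}|)$, so $\gamma_*<\infty$. Theorem 1 provides a time-invariant finite-memory controller for every gain above $\gamma_*$. Corollary 5.1 identifies $\gamma_*$ with the risk-sensitive breakdown point.

## 6 Appendix

### 6.1 Proof of Lemma 4.1

We show by backward induction on $n$ that $Z_{n,N}$ is jointly lower semicontinuous in $x$, $a$, $\gamma$ and the plant. For $n=N$ this is Fatou's lemma.

For the inductive step, take a convergent sequence of values of $(x,a,y,\gamma)$ and of plants, and any sequence of controls $u^{(i)}$. By Fatou's lemma, the last factor in (4.2) stays bounded away from zero. Since $Z_{n+1,N}\ge Z_{n+1,n+1}$, the values of $Z_{n+1,N}$ tend to infinity along any subsequence with $|u^{(i)}|\to\infty$. Along a subsequence where $u^{(i)}$ converges, the inductive hypothesis applies. Hence $\inf_uZ_{n+1,N}$ is lower semicontinuous, and the infimum is attained. In particular (4.1) is well defined. Fatou's lemma completes the step and proves (ii).

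Under a Borel controller, $(w_j,y_j)_{j<N}$ has density $\prod_j\varphi_\varepsilon(w_j)\varphi_\varepsilon(y_j-h(x_j))$. The expectation in (i) is therefore $\int Z_{N,N}(x,a(y))\,dy$, where $a(y)$ is the record. Integrating successively in $y_{N-1},\dots,y_0$ shows that it is at least $Z_{0,N}(x)$. Equality holds if each control attains the infimum in (4.1). Such a choice can be made Borel, because the function being minimized is jointly lower semicontinuous. ∎

### 6.2 Proof of Lemma 4.5

Fix $T$. Apply A2 and A3 to data multiplied by $t$, divide by $t^2$, and let $t\downarrow0$. In A3 the quotients $x'/t$ and $w'/t$ are bounded, so they converge along a subsequence. Both conditions thus pass to the linearized plant, which gives detectability and stabilizability.

Let $\gamma_*<\gamma_1<\gamma$, and let $K$ be the controller of Theorem 1 at level $\gamma_1$, with $\xi_0=0$. Each $K_n$ has linear growth. By Tychonoff's theorem, along a subnet of $t\downarrow0$, the quotients $t^{-1}K_n(ty)$ converge for all $n$ and $y$. Their limits define a causal controller $K^0$.

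Take a closed-loop trajectory $(x,w,y,u)$ of the linearized plant under $K^0$, with $x_0=0$. The path $(tx,tw)$ and the record $(ty,K(ty))$ solve (3.4) with sensor noise $ty-h(tx)$, with $e^0=o(t)$ along the subnet, and with no other errors. Dividing (3.5) by $t^2$ and passing to the limit shows that $K^0$ has gain at most $\gamma_1$.

For the last assertion, let $\tilde y$ be the output of the linear plant driven by the same noise, with $x_0=0$ and $u=0$. The difference $y_n-\tilde y_n$ is a linear function of $x,u_0,\dots,u_{n-1}$. So, for each initial state $x$, the admissible controls are exactly the causal Borel functions $u(\tilde y)$. The expected exponential cost is jointly convex in $(x,u(\cdot))$. By symmetry of the noise, it is unchanged when $(x,u(\tilde y))$ is replaced by $(-x,-u(-\tilde y))$. Averaging these two pairs gives $Z^\circ_{0,N}(0)\le Z^\circ_{0,N}(x)$. ∎
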